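# Local Algorithms Approach the Bayes Risk of Sparse Noisy Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ranking of $n$ objects from $O(n)$ passively measured comparisons, each flipped independently with a known probability. Counting wins is cheap and easy to distribute, but it discards information. We show that the optimal error can be approached at a similar cost in $n$. Suppose that the ranking is uniformly random and independent of the comparison graph, and that the degrees have a bounded third moment. For every $\varepsilon>0$ and all large $n$, a constant number of rounds of communication between compared objects, followed by one histogram, gives an expected Kendall tau distance within $\varepsilon\binom n2$ of that of the best estimator. This holds on every such graph and at every flip probability below $1/2$. When pairs are measured independently with probability $m/n$ for a constant $m$, we characterize the limiting minimax risk. For positive noise, $r$ rounds of belief propagation reach it to within $O(r^{-1/2})$, and the Bethe formula for the entropy of the data is exact. The main step is an approximate conservation law along the ranking.

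## 1. Introduction

In many ranking problems the analyst cannot choose which objects are compared. Each pair is seen at most once, the outcomes are noisy, and a typical object takes part in only a few comparisons. Wauthier, Jordan and Jojic (2013) studied this setting. They showed that two counting rules, Balanced and Unbalanced Rank Estimation (BRE and URE), reach any fixed normalized Kendall tau error with $O(n)$ comparisons. Their question was whether algorithms simple enough to run in distributed or online form can be as effective as centralized optimization.

Their answer concerns the order of growth in $n$. Given the same data, counting can be far from the best. With $m$ comparisons per object, their error guarantee is of order $m^{-1/2}$, whereas an exhaustive search achieves order $m^{-1}$ (Mao et al., 2018). The sharper question is whether *any* centralized method, with unlimited computation, can extract more from the data than a local one.

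There is reason to expect that it can. Maximum likelihood is an instance of the feedback arc set problem, and the noisy posterior is not log-concave. In related problems on sparse random graphs, such as group synchronization, local algorithms are known to fall short (El Alaoui & Montanari, 2021).

We prove that ranking has no such gap. Throughout, the flip probability is known and the measured pairs are chosen independently of the ranking.

1. On every graph whose degrees have a bounded third moment, a linear-time local algorithm comes within any fixed $\varepsilon$ of the normalized Bayes risk for a uniformly random ranking (Theorem 4.1).
2. In the same setting, a typical object learns almost nothing from distant data, even if it is told the exact positions of all distant objects (Theorem 4.2).
3. In the sampling model of Wauthier et al., with constant $m$ and positive noise, belief propagation approaches the limiting minimax risk at an explicit rate (Theorem 4.6).

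The proof starts from a fact that also underlies URE: the comparisons of the first object do not depend on where its opponents stand. Extra information about those opponents therefore cannot help to predict its outcomes. We show that the benefit of distant information is nearly the same at every position in the ranking. Since there is no benefit at the top, there is almost none anywhere.

Section 2 fixes the model, and Section 3 reviews earlier work. Section 4 gives the two algorithms and their guarantees. Section 5 treats online ranking and the entropy of the data, and Section 6 concludes. Complete proofs are in the supplementary material that follows the references.

## 2. Preliminaries

Let $G$ be a simple graph on $n$ objects whose edges are the measured pairs. Write $d_v$ for the degree of $v$, and set

$$\kappa=\kappa(G)=\max\Big\{1,\ \frac1n\sum_v d_v^3\Big\}.$$

We generate a uniform ranking $\pi^*$ by sorting independent *positions* $x_1,\dots,x_n$, each uniform on $[0,1]$. Let $\sigma_{vw}=\operatorname{sign}(x_w-x_v)$, so that $\sigma_{vw}=1$ when $v$ precedes $w$. On each edge $e=\{v,w\}$ we observe the *outcome*

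$$y_{vw}=\xi_e\,\sigma_{vw}=-y_{wv}.$$

The signs $\xi_e$ are independent of each other and of the positions, and they equal $1$ with a known probability $p\in(1/2,1]$. We put $\theta=2p-1$ and write $Y$ for the collection of all outcomes. Where the direction of an edge does not matter, we write $y_e$ and $\sigma_e$.

The Kendall tau distance $\operatorname{inv}(\hat\pi)$ counts the pairs that $\hat\pi$ and $\pi^*$ order differently. Our benchmark is the normalized Bayes risk

$$\operatorname{opt}(G)=\min_{\hat\pi}\ \mathbb E\operatorname{inv}(\hat\pi)\Big/\binom n2, \tag{1}$$

where the minimum runs over all functions of $G$ and $Y$. The uniform prior also covers an arbitrary fixed ranking, provided that the objects are assigned to the vertices of $G$ at random.

Let $B_r(v)$ be the set of objects within graph distance $r$ of $v$. For $e=\{v,w\}$ let $B_r(e)=B_r(v)\cup B_r(w)$. For a set $U$ of objects we compare two observers:

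$$\mathcal F^-(U)=\{\text{outcomes on edges with an endpoint in }U\},$$

$$\mathcal F^+(U)=\{\text{all outcomes, and the positions }x_u\text{ for }u\notin U\}.$$

We identify these collections with the $\sigma$-fields they generate. The first observer is local and knows no more than $Y$. The second is an oracle and knows at least $Y$. As $U$ grows, the first gains information and the second loses it. For an edge set $W$, the notation $\mathcal F^\pm(U)\setminus W$ means that the outcomes on $W$ are withheld.

## 3. Related Research

The noise model was studied for complete graphs by Braverman and Mossel (2008). Mao et al. (2018) determined its minimax Kendall tau risk up to constants under random sampling. Their efficient algorithm samples with replacement, needs $\Omega(n\log n)$ comparisons, and loses a factor $\log n\log\log n$. Pananjady et al. (2020) studied fixed graphs with randomly assigned objects. Shah and Wainwright (2018) and Kunisky et al. (2024) showed that counting wins attains several recovery thresholds. These results concern rates and thresholds. They do not determine the optimal error at a fixed number of comparisons per object.

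**Belief Propagation.** Cantwell and Moore (2022) represented rankings by positions in $[0,1]$ and derived the belief propagation equations that we use in Section 4.2. They supported the method numerically and used its Bethe free energy to compare noise models. The message updates are theirs. Our contribution is the proof that they are asymptotically optimal for noisy data.

**Locality in Other Models.** Comparing a local observer with one who knows the distant labels is a standard method in community detection (Mossel et al., 2016). Abbe et al. (2021) call the agreement of the two observers *boundary irrelevance*. Yu and Polyanskiy (2024) proved it for two symmetric communities, given some side information. El Alaoui and Montanari (2021) showed that local algorithms with side information are optimal on amenable graphs, and that they can fail on random regular graphs. Our result needs no side information, no amenability and no tree structure.

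We use two classical inequalities. Below, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

**Proposition 3.1** (Karlin & Rinott, 1980). *Suppose that probability densities $\varphi,\varphi'$ on $\mathbb R^k$ satisfy $\varphi(z)\varphi'(z')\le\varphi(z\wedge z')\varphi'(z\vee z')$ for all $z,z'$. Then $\int f\varphi\le\int f\varphi'$ for every bounded increasing $f$.*

**Proposition 3.2** (Brascamp & Lieb, 1976). *Under a standard Gaussian law conditioned on a convex set, every $L$-Lipschitz function has variance at most $L^2$.*

## 4. Two Local Algorithms

Both algorithms compute a distribution for the position of each object and then combine these distributions into a ranking. Divide $[0,1]$ into $J$ equal buckets. For probability vectors $\mu,\mu'$ on the buckets, let

$$c(\mu,\mu')=\sum_{i<j}\mu(i)\mu'(j)+\frac12\sum_i\mu(i)\mu'(i).$$

This estimates the probability that an object with vector $\mu$ precedes one with vector $\mu'$.

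### 4.1. Local Rank Estimation

The first algorithm applies to any comparison graph.

> **Local Rank Estimation (LRE)**, with parameters $R,K,J$:
>
> 1. If $|B_{R+1}(v)|\le K$, let $\mu_v$ be the conditional law of the bucket of $x_v$ given $\mathcal F^-(B_R(v))$. Otherwise let $\mu_v$ be uniform.
> 2. Round $\mu_v$ to a nearest point of a fixed finite $(1/J)$-net of the simplex in $\ell_1$. Call this point the *type* of $v$, and count the number $n_\tau$ of objects of each type $\tau$.
> 3. Order the types so as to minimize $\sum_{\tau\text{ before }\tau'}n_\tau n_{\tau'}\,c(\tau',\tau)$. List the objects by type, in random order within each type.

Step 1 takes $R$ rounds of communication along edges and a sum over at most $K!$ orders. Step 3 searches a set whose size does not depend on $n$. For fixed parameters, LRE therefore uses $O(n)$ arithmetic operations.

**Theorem 4.1.** *For every $p\in(1/2,1]$, $\kappa_0\ge1$ and $\varepsilon>0$ there are $R,K,J,n_0$ such that, on every graph with $n\ge n_0$ and $\kappa(G)\le\kappa_0$, LRE satisfies*

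$$\mathbb E\operatorname{inv}(\hat\pi)\le\big(\operatorname{opt}(G)+\varepsilon\big)\binom n2. \tag{2}$$

The reason is that the local observer and the oracle reach almost the same conclusions.

**Theorem 4.2.** *For every $p\in(1/2,1]$, $\kappa_0\ge1$ and $\varepsilon>0$ there is $R_0$ such that, for all $R\ge R_0$, all $t\in[0,1]$ and all graphs with $\kappa(G)\le\kappa_0$,*

$$\frac1n\sum_v\mathbb E\,\Big|\mathbb P\big(x_v\le t\mid\mathcal F^+(B_R(v))\big)-\mathbb P\big(x_v\le t\mid\mathcal F^-(B_R(v))\big)\Big|\le\varepsilon. \tag{3}$$

We first prove the corresponding statement for the true direction of a single measured pair. Define

$$M_e^\pm(U)=\mathbb E\big[\sigma_e\mid\mathcal F^\pm(U)\setminus e\big],\qquad \delta_e(r)=\mathbb E\big(M_e^+(B_r(e))-M_e^-(B_r(e))\big)^2,$$

$$\gamma_r=\frac1n\sum_{v:\,d_v>0}\frac1{d_v}\sum_{e\ni v}\delta_e(r).$$

**Lemma 4.3.** *For every graph, every $p\in(1/2,1)$ and every $r\ge0$,*

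$$\gamma_r\le\frac{4\kappa}{p^2(1-p)^2\,(r+1)}. \tag{4}$$

Here is the idea. Withhold all outcomes of a random object $v$, and ask both observers to predict them. Let $D(t)$ be the oracle's expected gain in log likelihood on the event $x_v=t$. Neither observer is told $t$. We prove three facts:

$$\int_0^1D(t)\,dt\ge\frac{\theta^2}2\gamma_r,\qquad D(0)\le0,\qquad |D(t)-D(0)|\le C\sqrt{\gamma_{r-1}-\gamma_r}. \tag{5}$$

The first says that information helps on average. The second holds because the outcomes of the top object are independent of everything the oracle knows.

The third is the conservation law. As $v$ moves down the ranking, its outcomes change only when it passes an opponent $w$. This change is nearly the negative of the change for $w$ as it passes $v$, so the two almost cancel in the sum over objects. What remains comes from the difference between $B_r(v)$ and $B_r(w)$. Together, the three facts bound $\gamma_r^2$ by a multiple of $\gamma_{r-1}-\gamma_r$, which gives (4).

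To pass from directions to positions we use convexity, which is available once the true directions are given.

**Lemma 4.4.** *Let $W$ be the set of edges with an endpoint in $B_k(v)$, and let $f$ be increasing and $1$-Lipschitz on $[0,1]$. On every graph,*

$$\mathbb E\Big(\mathbb E\big[f(x_v)\mid\sigma_W,(x_u)_{u\notin B_k(v)}\big]-\mathbb E\big[f(x_v)\mid\sigma_W\big]\Big)^2\le\frac1{k+1}. \tag{6}$$

Theorem 4.1 also identifies the limit of the optimal risk. Graphs $G_n$ on $n$ objects *converge locally* to a random rooted graph $\mathcal G$ if, for each radius, the ball around a uniform vertex converges in law to the ball around the root (Benjamini & Schramm, 2001). A *local score* is a finite-valued function of a rooted ball of fixed radius and the outcomes in it.

Let $\operatorname{err}(s)$ be the probability that the score $s$ misorders the roots of two independent copies of the model on $\mathcal G$, counting a tie as $1/2$. Put $\rho(\mathcal G)=\inf_s\operatorname{err}(s)$.

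**Corollary 4.5.** *Let $p\in(1/2,1]$. If $G_n$ converges locally to $\mathcal G$ and $\kappa(G_n)$ is bounded, then $\operatorname{opt}(G_n)\to\rho(\mathcal G)$.*

### 4.2. Propagated Rank Estimation

Now measure each pair independently with probability $m/n$, where $m>0$ is constant. The local limit is the Galton–Watson tree with Poisson$(m)$ offspring, and we write $\rho(m,p)$ for its value of $\rho$. On a tree, Step 1 of LRE can be carried out by belief propagation.

> **Propagated Rank Estimation (PRE)**, with parameters $r,J$:
>
> Start from the distribution functions $F_{w\to v}(t)=t$. In each of $r-1$ parallel rounds, replace $F_{v\to u}$ by the distribution function with density proportional to
> $$\prod_{w\sim v,\ w\ne u}\Big(1+\theta\,y_{vw}\big(1-2F_{w\to v}(t)\big)\Big). \tag{7}$$
> In round $r$, form $F_v$ in the same way from all neighbors of $v$. Let $\mu_v$ be its vector of bucket probabilities, and apply Steps 2 and 3 of LRE.

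For $r=1$, PRE uses only the numbers of wins and losses, as BRE and URE do. Later rounds account for the strength of the opponents.

**Theorem 4.6.** *Fix $m>0$ and $p\in(1/2,1)$, and measure each pair independently with probability $m/n$. Then*

$$\lim_{n\to\infty}\ \min_{\hat\pi}\max_{\pi^*}\ \mathbb E\operatorname{inv}(\hat\pi)\Big/\binom n2=\rho(m,p), \tag{8}$$

*where the minimum runs over all randomized estimators. For all $r,J\ge1$, PRE satisfies*

$$\limsup_{n\to\infty}\ \max_{\pi^*}\ \mathbb E\operatorname{inv}(\hat\pi)\Big/\binom n2\le\rho(m,p)+\frac{2(m+1)^2}{p(1-p)\sqrt{mr}}+\frac5J. \tag{9}$$

The rate is explicit because, under independent sampling, an arbitrary pair looks like a measured pair whose outcome has been withheld. Lemma 4.3 then applies directly.

The same comparison of observers settles the distributional form of (7). Call a law of a pair $(x,F)$ *calibrated* if $x$ is uniform and has conditional distribution function $F$ given $F$. One step of *density evolution* draws a uniform position and a Poisson$(m)$ number of independent pairs $(x_w,F_w)$ from this law. It generates the outcomes against these opponents and applies (7).

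**Corollary 4.7.** *For every $m>0$ and $p\in(1/2,1)$, density evolution has exactly one calibrated fixed point. It converges weakly to that point from every calibrated starting law, with $F$ viewed as an element of $L^1[0,1]$.*

**Discussion.** Corollary 4.7 says that belief propagation reaches the same accuracy whether it starts from ignorance or from the true positions. A difference between these two limits is the usual sign of a computationally hard phase. The role played here by the top of the ranking resembles that of the boundary in spatially coupled codes (Kudekar et al., 2011). In those codes the one-dimensional structure is designed and known, whereas here it is the unknown ranking itself.

Corollary 4.5 shows that global features of the design do not affect the limiting risk. For example, all sequences of $d$-regular graphs with diverging girth have the same limiting risk, whether or not they are connected.

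## 5. Extensions

LRE is already a distributed algorithm. Apart from the exchanges between compared objects, each machine sends one vector of type counts and receives one ordering of the types. The number of entries in these messages does not depend on $n$.

LRE is also easy to maintain online. A new comparison changes $\mu_v$ only for objects $v$ within distance $R$ of one of its endpoints. With bounded degrees, the types, their counts and their order can be updated in a constant number of operations. Theorem 4.1 applies at each fixed time with $n\ge n_0$, as long as the schedule of comparisons is independent of the positions and the noise.

### 5.1. The Entropy of the Data

Comparing noise models requires the log probability of the data, whose expectation is minus the entropy $H(Y\mid G)$. The Bethe approximation expresses it through two local quantities.

Let $H_{\rm v}(m)$ be the conditional entropy of the outcomes at the root of the Poisson tree, given the tree and all other outcomes. Let $H_{\rm e}(m)$ be the conditional entropy of one comparison between the roots of two independent such trees, given both trees and their outcomes.

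**Corollary 5.1.** *In the setting of Theorem 4.6, with a uniform ranking,*

$$\frac1nH(Y\mid G)\ \longrightarrow\ H_{\rm v}(m)-\frac m2H_{\rm e}(m). \tag{10}$$

## 6. Conclusions

For sparse designs that are independent of the ranking, and independent flips of known probability, centralized computation gains arbitrarily little over local computation. Under uniform sampling, the local computation can be taken to be belief propagation.

The guarantees are additive in the normalized error, so they do not give relative accuracy when the degrees grow with $n$. On general graphs, the radius supplied by our proof is very large, and we have not tried to optimize the search in Step 3. It remains open whether the decay in (4) is exponential, and whether a similar result holds when the choice of pairs depends on the ranking.

---

# Supplementary Material

## A. Proof of Lemma 4.3

Since $p<1$, every pattern of outcomes has positive probability given the positions. Bayes' formula therefore defines all the conditional probabilities below for every value of the data.

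For $U\subseteq U'$ we have

$$\mathcal F^-(U)\subseteq\mathcal F^-(U')\subseteq\mathcal F^+(U')\subseteq\mathcal F^+(U),$$

and the same inclusions hold with $y_e$ withheld. Orthogonality of martingale increments gives

$$\begin{aligned}\|M_e^+(U)-M_e^-(U)\|_2^2={}&\|M_e^+(U')-M_e^-(U')\|_2^2\\&+\sum_{\pm}\|M_e^\pm(U)-M_e^\pm(U')\|_2^2.\end{aligned} \tag{11}$$

In particular, the left side decreases as $U$ grows.

Fix $r\ge1$. For $e\ni v$ we have $B_{r-1}(e)\subseteq B_r(v)\subseteq B_r(e)$, so (11) yields

$$\|M_e^+(B_r(v))-M_e^-(B_r(v))\|_2^2\ge\delta_e(r), \tag{12}$$

$$\sum_\pm\|M_e^\pm(B_r(v))-M_e^\pm(B_r(e))\|_2\le\sqrt{2\big(\delta_e(r-1)-\delta_e(r)\big)}. \tag{13}$$

Let $E_v$ be the set of edges at $v$, and let $Y_v=(y_{vw})_{w\sim v}$. Let $q_v^\pm$ be the conditional law of $Y_v$ given $\mathcal A_v^\pm=\mathcal F^\pm(B_r(v))\setminus E_v$. Note that $\mathcal A_v^-\subseteq\mathcal A_v^+$, and that $\mathcal A_v^+$ is independent of $(x_v,(\xi_e)_{e\in E_v})$. Define

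$$\Lambda_v^\pm(t)=\mathbb E\big[\log q_v^\pm(Y_v)\mid x_v=t\big],\qquad D(t)=\frac1n\sum_v\big(\Lambda_v^+(t)-\Lambda_v^-(t)\big).$$

Conditioning on $x_v=t$ means fixing this one coordinate and leaving the laws of the other positions and of the noise unchanged.

**Step 1: the average of $D$.** We have

$$\int_0^1(\Lambda_v^+-\Lambda_v^-)\,dt=\mathbb E\,\mathrm{KL}(q_v^+\,\|\,q_v^-).$$

Choose $e\in E_v$ and apply the chain rule with $y_e$ last. Given the other outcomes at $v$, the two laws assign $y_e$ the means $\theta M_e^\pm(B_r(v))$. By Pinsker's inequality and (12), the last term of the chain rule is at least $\theta^2\delta_e(r)/2$. The other terms are nonnegative. Averaging over $e$ and $v$ gives

$$\int_0^1D(t)\,dt\ge\frac{\theta^2}2\gamma_r. \tag{14}$$

**Step 2: the top of the ranking.** If $x_v=0$, then $Y_v=(\xi_e)_{e\in E_v}$ almost surely, and this vector is independent of $\mathcal A_v^+$. For each fixed pattern $z$ we have $q_v^-(z)=\mathbb E[q_v^+(z)\mid\mathcal A_v^-]$. Jensen's inequality gives $\mathbb E\log q_v^+(z)\le\mathbb E\log q_v^-(z)$. Averaging over $z$ with the law of the noise, we obtain

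$$D(0)\le0. \tag{15}$$

**Step 3: tied positions.** For $e=\{v,w\}$, let $\mathbb E_e$ denote expectation when $v$ and $w$ share one uniform position and everything else is unchanged. The outcome $y_e$ is not used under this law. The law is symmetric in $v$ and $w$.

Let $\phi$ be a function of the outcomes other than $y_e$ and the positions other than $x_v$. We claim that

$$\mathbb E_e|\phi|\le\sqrt{d_v}\,\|\phi\|_2, \tag{16}$$

where the norm is taken under the original law.

The $d_v-1$ neighbors of $v$ other than $w$ cut $[0,1]$ into $d_v$ intervals. With all other variables fixed, $\phi$ depends on $x_v$ only through the interval that contains it. Let $I$ be the interval that contains $x_w$. Then

$$\mathbb E_e|\phi|=\mathbb E\Big[|\phi|\,\frac{\mathbf 1\{x_v\in I\}}{|I|}\Big]\le\|\phi\|_2\,\big(\mathbb E\,|I|^{-1}\big)^{1/2}.$$

The point $x_w$ selects each interval with probability equal to its length. Hence $\mathbb E|I|^{-1}=d_v$, which proves (16).

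**Step 4: conservation.** Put $\ell(z)=\log\frac{1+\theta z}{1-\theta z}$. This function is odd, and $|\ell'|\le2\theta/(1-\theta^2)$ on $[-1,1]$.

Hold all other positions and all noise signs fixed, and move $x_v$ from $0$ to $t$. The function $q_v^\pm$ does not change. Its argument $Y_v$ changes only when $x_v$ passes the position of a neighbor $w$. At that moment $y_{vw}$ turns from $\xi_e$ to $-\xi_e$, where $e=\{v,w\}$. So $\log q_v^\pm(Y_v)$ changes by

$$-\xi_e\,\ell\big(M_{vw}^\pm(B_r(v))\big),$$

where $M_{vw}^\pm$ is evaluated on the data generated with $x_v=x_w$. These data do not involve $\xi_e$. Taking expectations,

$$\Lambda_v^\pm(t)-\Lambda_v^\pm(0)=-\theta\sum_{e=\{v,w\}\in E_v}\mathbb E_e\Big[\mathbf 1\{x_w<t\}\,\ell\big(M_{vw}^\pm(B_r(v))\big)\Big]. \tag{17}$$

Suppose that we replace $B_r(v)$ by $B_r(e)$ in each term of (17). The right sides then sum to zero over $v$. Indeed, $M_{wv}^\pm(B_r(e))=-M_{vw}^\pm(B_r(e))$, and $x_v=x_w$ under $\mathbb E_e$, so the two terms belonging to each edge cancel.

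It remains to bound the error of this replacement. Both $B_r(v)$ and $B_r(e)$ contain $v$, so (16) applies. Using (16), then (13), and then the Cauchy–Schwarz inequality, we get

$$\begin{aligned}|D(t)-D(0)|&\le\frac{2\theta^2}{1-\theta^2}\cdot\frac1n\sum_v\sum_{e\in E_v}\sqrt{2d_v\big(\delta_e(r-1)-\delta_e(r)\big)}\\&\le\frac{2\theta^2}{1-\theta^2}\sqrt{2\kappa\,(\gamma_{r-1}-\gamma_r)}.\end{aligned} \tag{18}$$

**Step 5: the recursion.** Combine (14), (15) and (18), and use $1-\theta^2=4p(1-p)$. This gives

$$\gamma_r^2\le A(\gamma_{r-1}-\gamma_r),\qquad A=\frac{2\kappa}{p^2(1-p)^2}.$$

We show by induction that $\gamma_r\le2A/(r+1)$. Since $\delta_e(0)=\mathbb E(M_e^+)^2-\mathbb E(M_e^-)^2\le1$, the claim holds for $r=0$. If it failed at some $r\ge1$, then

$$\gamma_{r-1}\ge\gamma_r+\frac{\gamma_r^2}A>\frac{2A(r+3)}{(r+1)^2}\ge\frac{2A}r,$$

so it would fail at $r-1$ as well. ∎

## B. Proof of Lemma 4.4

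The argument is a version of the principle that a spectral gap forces correlations with distant sets to decay (Berger et al., 2005).

Write $x_u=\Phi(g_u)$, where $\Phi$ is the standard normal distribution function, and condition on $\sigma_W$ throughout. Then $g$ is a standard Gaussian vector conditioned on a convex cone, which is defined by one inequality $g_u<g_w$ for each edge of $W$. For $0\le j\le k$ let

$$h_j=\mathbb E\big[f(\Phi(g_v))\mid (g_u)_{u\notin B_j(v)}\big].$$

This depends only on the vector $b$ of coordinates at distance exactly $j+1$ from $v$. Given $b$, the coordinates in $B_j(v)$ are standard Gaussian, conditioned on the set $C(b)$ defined by the inequalities on edges touching $B_j(v)$.

We claim that $h_j$ is $1$-Lipschitz in $b$. Take feasible $b,b'$ and put $a=\|b-b'\|_\infty$, so that $b\le b'+a\mathbf 1$. Let $\varphi$ be the conditional density given $b$. Let $\varphi'$ be the conditional density given $b'$, translated by $a\mathbf 1$. Thus

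$$\varphi(z)\propto e^{-|z|^2/2}\,\mathbf 1_{C(b)}(z),\qquad\varphi'(z)\propto e^{-|z|^2/2+a\sum_uz_u}\,\mathbf 1_{C(b'+a\mathbf 1)}(z).$$

Order inequalities are preserved by coordinatewise minima and maxima. So if $z\in C(b)$ and $z'\in C(b'+a\mathbf 1)$, then $z\wedge z'\in C(b)$ and $z\vee z'\in C(b'+a\mathbf 1)$. Since $a\ge0$, the hypothesis of Proposition 3.1 holds. The function $f\circ\Phi$ is increasing and $1$-Lipschitz, and therefore $h_j(b)\le h_j(b')+a$. The claim follows by symmetry.

The functions $h_0,\dots,h_k$ depend on disjoint sets of coordinates. Their average $\bar h$ is therefore $(k+1)^{-1/2}$-Lipschitz in the Euclidean norm, and Proposition 3.2 gives $\operatorname{Var}\bar h\le1/(k+1)$. By the tower property, $h_k$ is the conditional expectation of $\bar h$ given the coordinates outside $B_k(v)$. Hence $\operatorname{Var}h_k\le1/(k+1)$. Averaging over $\sigma_W$ gives (6). ∎

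## C. Proof of Theorem 4.2

**Lemma C.1.** *For all $\kappa_0$, $R$ and $\eta>0$ there is $K$ such that, if $\kappa(G)\le\kappa_0$, then at most $\eta n$ objects have $|B_R(v)|>K$.*

*Proof.* By the Cauchy–Schwarz inequality, a set of $sn$ objects has at most $\sqrt{\kappa_0s}\,n$ neighbors. The objects of degree greater than $d$ form a fraction at most $\kappa_0/d$. Applying the first bound $R$ times shows that, for large enough $d$, at most $\eta n$ objects lie within distance $R$ of them. Every other object has $|B_R(v)|\le(d+1)^R$. ∎

The next lemma passes from single edges to a bounded set of edges.

**Lemma C.2.** *Let $p\in(1/2,1)$, and let $W$ be a set of edges with $B_r(e)\subseteq U$ for all $e\in W$. The conditional laws of $\sigma_W$ given $\mathcal F^+(U)$ and given $\mathcal F^-(U)$ have expected total variation distance at most*

$$C(p,|W|)\sum_{e\in W}\sqrt{\delta_e(r)}.$$

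*Proof.* Let $Q^\pm$ be the law of $y_W$ given $\mathcal F^\pm(U)\setminus W$. All its entries are at least $a=(1-p)^{|W|}$. Write $M_e^\pm[z]$ for $M_e^\pm(U)$ evaluated with the outcomes on $W\setminus e$ set according to $z$. By (11),

$$a\sum_z\mathbb E\big|M_e^+[z]-M_e^-[z]\big|\le\mathbb E\big|M_e^+(U)-M_e^-(U)\big|\le\sqrt{\delta_e(r)}.$$

Flipping coordinate $e$ of $z$ changes $\log(Q^+(z)/Q^-(z))$ by $\pm\big(\ell(M_e^+[z])-\ell(M_e^-[z])\big)$. Both $Q^+$ and $Q^-$ sum to one, so this log ratio is nonnegative at some $z$ and nonpositive at some $z$. Its largest absolute value is therefore at most the sum of the absolute values of all these changes. It follows that

$$\mathbb E\|Q^+-Q^-\|_\infty\le C(p,|W|)\sum_{e\in W}\sqrt{\delta_e(r)}.$$

Let $T(z\mid s)$ be the probability of $y_W=z$ given $\sigma_W=s$. This matrix is a tensor power of a $2\times2$ matrix with determinant $\theta\ne0$, so it is invertible. The law of $\sigma_W$ given $\mathcal F^\pm(U)\setminus W$ is $T^{-1}Q^\pm$. By Bayes' formula,

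$$\mathbb P\big(\sigma_W=s\mid\mathcal F^\pm(U)\big)=\frac{T(y_W\mid s)\,(T^{-1}Q^\pm)(s)}{Q^\pm(y_W)}.$$

The denominator is at least $a$, so the right side is Lipschitz in $Q^\pm$, with a constant depending only on $p$ and $|W|$. ∎

We now prove the theorem. Set $\eta=\varepsilon/5$, assuming $\varepsilon\le1$, and choose $k$ with $2/\sqrt{k+1}\le\eta^2$. By Lemma C.1 there is $K$ such that all but $\eta n$ objects satisfy $|B_{2k+2}(v)|\le K$. Call these objects *good*.

Let $R\ge k+1+r$, with $r$ to be chosen. Let $W(v)$ be the set of edges touching $B_k(v)$, and abbreviate $\mathcal F^\pm=\mathcal F^\pm(B_R(v))$. Let $T_v$ be the expected total variation distance between the laws of $\sigma_{W(v)}$ given $\mathcal F^+$ and given $\mathcal F^-$.

If $p=1$, then $T_v=0$, because both observers see $\sigma_{W(v)}$. Suppose that $p<1$. For good $v$ we have $|W(v)|\le K^2$, and each edge of $W(v)$ has an endpoint of degree at most $K$. Each such edge lies in at most $K$ sets $W(v')$, since any such $v'$ is within distance $2k+1$ of $v$. Hence

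$$\frac1n\sum_{v\text{ good}}\ \sum_{e\in W(v)}\delta_e(r)\le K^2\gamma_r.$$

Lemma C.2 and the Cauchy–Schwarz inequality give $\frac1n\sum_{v\text{ good}}T_v\le C(p,K)\sqrt{\gamma_r}$. By Lemma 4.3 we can choose $r$, depending only on $p,\kappa_0,\varepsilon$, so that this is at most $\eta^2$.

Let $f(x)=\min\{(x-t)_+,\eta\}$ and $h=\mathbb E[f(x_v)\mid\sigma_{W(v)}]$. Let $\mathcal H$ be generated by $\sigma_{W(v)}$, the positions outside $B_k(v)$, and all the noise signs. It contains both $\mathcal F^+$ and $\mathcal F^-$. The noise is independent of the positions, so Lemma 4.4 gives

$$\big\|\mathbb E[f(x_v)\mid\mathcal H]-h\big\|_1\le(k+1)^{-1/2}.$$

Taking conditional expectations given $\mathcal F^\pm$, and using $0\le h\le1$, we obtain

$$\mathbb E\big|\mathbb E[f(x_v)\mid\mathcal F^+]-\mathbb E[f(x_v)\mid\mathcal F^-]\big|\le\eta^2+T_v.$$

Finally, $f(x_v)/\eta$ differs from $\mathbf 1\{x_v>t\}$ by at most $\eta$ in $L^1$. The term of $v$ in (3) is therefore at most $3\eta+T_v/\eta$. Averaging over the good objects, and bounding each remaining term by $1$, gives $5\eta=\varepsilon$. ∎

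## D. Proofs of Theorem 4.1 and Corollary 4.5

**Lemma D.1.** *Let the $\mu_v$ be any probability vectors computed from $G$ and $Y$. Let $\Delta$ be the average over pairs $u\ne v$ of $\mathbb E|\mathbb P(x_u<x_v\mid Y)-c(\mu_u,\mu_v)|$. Then Steps 2 and 3 of LRE have normalized risk at most $\operatorname{opt}(G)+2\Delta+4/J$.*

*Proof.* Write $\tau_v$ for the type of $v$, and give a ranking the surrogate cost $\sum_{u\text{ before }v}c(\tau_v,\tau_u)$. Rounding changes each value of $c$ by at most $2/J$. So the largest difference, over all rankings, between the surrogate cost and the posterior expected loss has expectation at most $(\Delta+2/J)\binom n2$. It remains to show that Step 3 minimizes the surrogate over all rankings.

Take a minimizer with the fewest maximal runs of equal type. Suppose that two runs, of sizes $a$ and $b$, have the same type. Moving the first next to the second changes the cost by $aw$ for some real $w$. Moving the second next to the first changes it by $-bw$. One of these moves does not increase the cost, and it reduces the number of runs, which is a contradiction. So some minimizer keeps each type together. The order within a type does not matter, since $c(\tau,\tau)=1/2$. ∎

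**Proof of Theorem 4.1.** Let $b_v$ be the bucket of $x_v$, let $\mu_v^+$ be its law given $\mathcal F^+(B_R(v))$, and put $\epsilon_v=\mathbb E\|\mu_v^+-\mu_v\|_1$. Fix $J$ and $\eta>0$.

Choose $R$ from Theorem 4.2 with accuracy $\eta/(2J)$. Then choose $K$ from Lemma C.1 so that at most $\eta n$ objects have $|B_{R+1}(v)|>K$. With these choices, $\frac1n\sum_v\epsilon_v\le3\eta$.

If $u\notin B_R(v)$, the oracle of $v$ knows $b_u$, and so

$$\mathbb P(b_u=i,b_v=j\mid Y)=\mathbb E\big[\mathbf 1\{b_u=i\}\,\mu_v^+(j)\mid Y\big].$$

Replacing $\mu_v^+$ by $\mu_v$ changes this array by at most $\epsilon_v$ in expected $\ell_1$ norm. The result is $\mathbb E[\mu_u^+(i)\mid Y]\,\mu_v(j)$, which is within $\epsilon_u$ of $\mu_u(i)\mu_v(j)$ in the same sense. Two objects share a bucket with probability $1/J$. Hence

$$\mathbb E\big|\mathbb P(x_u<x_v\mid Y)-c(\mu_u,\mu_v)\big|\le\epsilon_u+\epsilon_v+\frac1{2J}.$$

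The pairs with $u\in B_R(v)$ form a fraction at most $\eta+K/(n-1)$. Thus $\Delta\le7\eta+K/(n-1)+1/(2J)$. Lemma D.1 gives (2) when $J$ is large, $\eta$ is small and $n$ is large. ∎

**Proof of Corollary 4.5.** Sort by a fixed local score $s$, breaking ties with independent uniform labels. The positions, scores and labels attached to objects with disjoint balls are independent. By Lemma C.1, all but $o(n^4)$ quadruples of objects have disjoint balls. The normalized number of inversions therefore has vanishing variance. By local convergence, its mean tends to $\operatorname{err}(s)$. This gives $\limsup\operatorname{opt}(G_n)\le\rho(\mathcal G)$.

Conversely, LRE with fixed parameters always sorts by one of finitely many local scores, one for each order of the types. The normalized loss of each of them converges in probability to a value at least $\rho(\mathcal G)$. So the normalized risk of LRE is at least $\rho(\mathcal G)-o(1)$. Theorem 4.1 gives $\liminf\operatorname{opt}(G_n)\ge\rho(\mathcal G)-\varepsilon$ for every $\varepsilon>0$. ∎

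## E. Proofs of Theorem 4.6 and Corollary 4.7

We use the following standard facts about the random graph with edge probability $m/n$.

- It converges locally in probability to the Poisson tree.
- The quantity $\kappa(G)$ converges in probability to a constant, and $\mathbb E\kappa\le1+m+3m^2+m^3\le(m+1)^3$.
- With probability $1-o(1)$, balls of fixed radius around two given objects are disjoint trees.

**Proof of Theorem 4.6.** The law of $G$ is invariant under relabeling. A Bayes estimator that breaks ties uniformly at random therefore has the same risk for every $\pi^*$. So the normalized minimax risk equals $\mathbb E\operatorname{opt}(G)$. Corollary 4.5, applied along almost surely convergent subsequences, gives (8). PRE also treats the objects symmetrically, so it suffices to prove (9) for a uniform ranking.

Fix $e=\{u,v\}$, and let $\mathbb E'$ denote expectation over the graph conditioned on containing $e$. By symmetry,

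$$\mathbb E\gamma_{r-1}=\frac{(n-1)m}n\,\mathbb E'\Big[\frac{\delta_e(r-1)}{d_v}\Big].$$

Also $\mathbb E'd_v\le m+1$. The Cauchy–Schwarz inequality and Lemma 4.3 give

$$\mathbb E'\sqrt{\delta_e(r-1)}\le\frac{2(m+1)^2}{p(1-p)\sqrt{mr}}+o(1). \tag{19}$$

Apart from $e$, the conditioned graph has the original law. The pair $e$ itself is measured with probability $o(1)$. Up to an $o(1)$ error, we may therefore identify the actual posterior mean $\mathbb E[\sigma_{uv}\mid Y]$ with the posterior mean in the conditioned graph when $y_e$ is withheld. That information lies between $\mathcal F^-(B_{r-1}(e))\setminus e$ and $\mathcal F^+(B_{r-1}(e))\setminus e$. So this posterior mean is within $\sqrt{\delta_e(r-1)}$ of $M_{uv}^-(B_{r-1}(e))$ in $L^2$.

Suppose that the balls of radius $r$ around $u$ and $v$, in the graph without $e$, are disjoint trees. Then (7) is Bayes' formula on each tree, and

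$$\tfrac12\big(1+M_{uv}^-(B_{r-1}(e))\big)=\int F_u\,dF_v.$$

Passing to buckets changes the right side by at most $1/(2J)$ in expectation. Thus the quantity $\Delta$ of Lemma D.1, averaged over $G$, is at most half the bound (19) plus $1/(2J)+o(1)$. Lemma D.1 gives (9). ∎

**Proof of Corollary 4.7.** Let $F_r^\pm$ be the posterior distribution function of the root of the Poisson tree given $\mathcal F^\pm(B_{r-1}(\text{root}))$. Both depend only on the first $r$ generations. Theorem 4.2 and local convergence give $\mathbb E\|F_r^+-F_r^-\|_{L^1}\to0$.

A calibrated starting law describes an independent noisy observation of each position in generation $r$. After $r$ steps, density evolution returns the posterior of the root given these observations and the outcomes in the first $r$ generations. This posterior is a conditional expectation of $F_r^+$ with respect to information that determines $F_r^-$. Its expected distance from $F_r^-$ is therefore at most $\mathbb E\|F_r^+-F_r^-\|_{L^1}$.

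By martingale convergence, $F_r^-$ tends to the posterior given all outcomes on the infinite tree. The joint law of this posterior and the root position is calibrated. It is a fixed point by the recursive structure of the tree. Every calibrated law converges to it, so no other calibrated fixed point exists. ∎

## F. Proof of Corollary 5.1

On the Poisson tree, let $a_r^\pm(m)$ be the conditional entropy of the outcomes at the root given $\mathcal A^\pm_{\text{root}}$, as defined in Section A. These are continuous functions of $m$, and $a_r^+\le H_{\rm v}\le a_r^-$.

On a finite graph, the average gap between the corresponding entropies is $\int_0^1D(t)\,dt$. By (15), (18) and (4), this is at most $C(p)\kappa/\sqrt r$. Each entropy is at most $d_v\log2$, so the bound passes to the local limit. Hence $a_r^--a_r^+\to0$ locally uniformly in $m$.

It follows that $H_{\rm v}$ is continuous. It also follows that $H_{\rm v}(m)$ is the limit of the conditional entropy of one object's outcomes given all other outcomes, in random graphs whose mean degree tends to $m$. The same two conclusions hold for $H_{\rm e}$ on $(0,\infty)$, by (19) and the fact that binary entropy is Lipschitz on $[1-p,p]$.

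Now compute the entropy in two ways. First, add the objects one at a time. The first $sn$ objects form the same model with limiting mean degree $sm$. The chain rule and dominated convergence give

$$\frac1nH(Y\mid G)\to h(m):=\int_0^1H_{\rm v}(sm)\,ds=\frac1m\int_0^mH_{\rm v}(s)\,ds.$$

Second, differentiate in the edge probability. The derivative of $H(Y\mid G)/n$ with respect to $m$ equals $\frac{n-1}{2n}$ times the conditional entropy of one comparison given all the others. Integrating and passing to the limit gives

$$h(m)=\frac12\int_0^mH_{\rm e}(s)\,ds.$$

The first formula gives $h+mh'=H_{\rm v}$, and the second gives $h'=H_{\rm e}/2$. Together they prove (10). ∎
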